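\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ot}{\otimes}

\title{The barrier is a burn-in:\\ Optimal rates for agnostic tensor completion in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In agnostic tensor completion we observe $n$ noisy entries of an arbitrary bounded $d\times d\times d$ tensor and must predict as well as a low-rank benchmark. Foster and Risteski obtained excess risk $\widetilde O(r^2d^{3/2}/n)$ in polynomial time against orthogonal benchmarks of rank $r$, and gave evidence that the factor $d^{3/2}$ cannot be improved uniformly. We ask whether an efficient learner must keep paying this factor as $n$ grows, and show that it need not.

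We give a polynomial time estimator with excess risk $O((rd+s\,d^{3/2}\log d)/n)$, where $s$ counts the components of the benchmark whose mean squared entry is below a threshold of order $d^{3/2}\log d/n$. When there are none, the rate is $O(rd/n)$, which is optimal even among inefficient estimators. The oracle inequality has leading constant one and assumes only that the labels are bounded. For benchmarks of multilinear rank $r$, with no orthogonality or incoherence, the same estimator reaches the rate $O((rd+r^3)/n)$.

The estimator uses a degree-six sum-of-squares relaxation of the projections onto low-rank models. Its agnostic excess risk is bounded by the value of this relaxation on a \emph{well-specified} instance. We show that near a benchmark with large singular values, this value depends essentially only on the noise tangent to the model.
\end{abstract}

\section{Introduction}

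A $d\times d\times d$ tensor of rank $r$ has about $rd$ parameters, yet the known efficient algorithms for completing it need about $d^{3/2}$ random entries. With noise, this is believed to be necessary \citep{BM}. When the observations really are a low-rank tensor plus centered noise, the gap is a one-time cost. \citet{XYZ} showed that after a \emph{burn-in} of roughly $d^{3/2}$ samples, spectral initialization followed by power iteration attains squared error $\widetilde O(rd/n)$.

We are interested in what happens without a true low-rank model. We receive i.i.d.\ examples $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution $\cD$. The instance $X=e_i\ot e_j\ot e_k$ is a uniformly random entry, and the label satisfies $|Y|\le R$ but is otherwise arbitrary. The risk of a tensor $T$ is $L(T)=\E(\ip{T,X}-Y)^2$. The goal is a predictor $\widehat T$ whose \emph{excess risk}
\[
L(\widehat T)-L(T)
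\]
is small for every low-rank benchmark $T$.

\citet{FR} gave a polynomial time algorithm with excess risk $\widetilde O(r^2d^{3/2}/n)$ against bounded \emph{orthogonal} benchmarks,
\begin{equation}\label{eq:orth}
T=\sum_{i=1}^r\lambda_i\,u_i\ot v_i\ot w_i,\qquad \{u_i\},\ \{v_i\},\ \{w_i\}\text{ orthonormal},\quad\lambda_i\ne0 .
\end{equation}
Under a conjecture on random 3-XOR, they also ruled out a bound of $d^{3/2-\varepsilon}/n$ valid for all $n$. They considered it unlikely that power iteration would extend to the agnostic setting. There is no true tensor to converge to, and finding even the best rank-one approximation is NP-hard \citep{HL}.

Their hard instances, however, all have $n\ll d^{3/2}$. This suggests two questions:
\begin{itemize}
\item Once the sample is large enough to detect the benchmark, must an efficient agnostic learner still pay $d^{3/2}/n$, or can it attain $d/n$?
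\item If only some components of the benchmark are detectable, is the computational price paid for all of them or only for the rest?
\end{itemize}

\subsection{Our contributions}

We show that the price is paid only for the components that are too small to detect. Take $R=1$, and call the $i$th component of \eqref{eq:orth} \emph{weak} if its mean squared entry $\lambda_i^2/d^3$ is less than $Cd^{3/2}\log d/n$.

\begin{theorem}[informal]\label{thm:informal}
There is a polynomial time estimator $\widehat T$ such that, for every orthogonal tensor $T$ of rank $r$ with $s$ weak components,
\[
\E L(\widehat T)\le L(T)+O\Big(\frac{rd+s\,d^{3/2}\log d}{n}\Big).
\]
For every tensor $T$ of multilinear rank at most $r$, its excess risk is $O((rd+r^3)/n)$ as soon as $n\gtrsim(d^{3/2}+rd)\log d/\sigma^2$. Here $\sigma$ is the smallest nonzero singular value of a flattening of $T/d^{3/2}$.
\end{theorem}

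The formal statement is in Section~\ref{sec:main}. For any given benchmark the second term vanishes after a burn-in, and what remains is the number of parameters divided by $n$. The burn-in depends only on the benchmark. The benchmark need not be optimal, unique, or close to the regression function.

\textbf{Algorithm.}
Foster and Risteski minimize the empirical risk over a ball in a sum-of-squares (SoS) nuclear norm. The descent cone of a norm at $T$ does not change when $T$ is scaled, so an analysis through that cone cannot benefit from a strong signal. We instead view the model as a union of subspaces and relax the set of projections onto them. This gives a penalty that vanishes on the model, which we weight so that the objective stays strongly convex.

\textbf{Local exactness.}
Let $h(W)$ be the SoS upper bound on the squared norm of the best rank-$r$ approximation to $W$. We bound the excess risk against $T$ in terms of $h(T+\text{noise})$, and the misspecification cancels from this bound. The main technical step is then the following.

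\begin{theorem}[informal]\label{thm:localinformal}
Let $T$ be orthogonal of rank $r$ with no weak components, and let $W$ be the symmetrized sampling noise. With high probability,
\[
h(T+W)\le\|T\|^2+2\ip{T,W}+O(\|\Pi W\|^2),
\]
where $\Pi$ projects onto a fixed subspace of dimension at most $3rd$.
\end{theorem}

\textbf{Lower bounds.}
The term $rd/n$ is necessary for every estimator, even against benchmarks with no weak components. Under the 3-XOR conjecture, the exponent $3/2$ cannot be lowered, either in the definition of a weak component or in its price. Against rank-one sign tensors, the best excess risk attainable in polynomial time therefore drops from a constant to $O(d^{-1/2})$ at $n=d^{3/2+o(1)}$.

\subsection{Related work}

For matrices, exact oracle inequalities with rate $\widetilde O(rd/n)$ are due to \citet{KLT}. Like them, we use the known distribution of $X$ in the quadratic part of the loss. For tensors, \citet{BM} gave slow agnostic rates and \citet{FR} gave fast ones, both with the factor $d^{3/2}$.

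Rates linear in $d$ are known for well-specified models under signal strength and incoherence conditions \citep{XYZ,CLPC,MX}. In tensor denoising, \citet{Kumar} allow misspecification, but the approximation error is multiplied by a constant. Such an inequality does not give vanishing excess risk. To our knowledge, no efficient agnostic guarantee with leading constant one and rate $o(d^{3/2}/n)$ was known for $d^{3/2}\ll n\le d^3$, even against rank-one sign tensors.

Our objective is a relaxation of $Q$-aggregation \citep{Rig,DRZ}; see \citet{Bellec} for aggregation of projections. The penalty is built from a tensor analogue of the $k$-support norm \citep{AFS,MPS}. Spectral constraints on pseudodistributions were used by \citet{MSS}. The spectral certificate for the noise comes from the refutation literature \citep{BM,HSS}. Our proof for orthogonal tensors averages local inequalities with squared coordinates as weights, a device of \citet{PS} that \citet{FR} also use.

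\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We assume $d\ge3$ and $n\ge2$. As is customary, we treat semidefinite programs as solved exactly.

\textbf{Tensor notation.}
For $W\in(\R^d)^{\ot3}$, let $W_{(a)}\in\R^{d\times d^2}$ be its flattening along mode $a$. The ranks of the three flattenings form the \emph{multilinear rank}, and each is at most the rank of $W$. The $i$th slice is $W_i=(W_{ijk})_{j,k}$, and $W(\cdot,y,z)$ is the vector $(y^\top W_iz)_i$. For $\theta>0$, define
\[
s_\theta(T)=\max_{a}\ \#\{\text{singular values $\sigma$ of }T_{(a)}\text{ with }0<\sigma^2<\theta\},
\]
counted with multiplicity. For an orthogonal tensor this is $\#\{i:\lambda_i^2<\theta\}$. All projections are orthogonal, and $Q^\perp=I-Q$.

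Let $\Theta_{ijk}=\E[Y\mid X=e_i\ot e_j\ot e_k]$. Then $\|\Theta\|_\infty\le R$ and
\begin{equation}\label{eq:risk}
L(S)-L(T)=d^{-3}\big(\|S-\Theta\|^2-\|T-\Theta\|^2\big).
\end{equation}

\section{Local exactness of sum-of-squares projections}\label{sec:local}

\subsection{Low-rank projections and their sum-of-squares relaxations}

\begin{definition}[Pseudoexpectation]
A degree-six pseudoexpectation for a system of polynomial equations is a linear functional $\pE$ on polynomials of degree at most six such that $\pE1=1$, $\pE f^2\ge0$ whenever $\deg f\le3$, and $\pE[gq]=0$ whenever $g=0$ is an equation of the system and $\deg(gq)\le6$.
\end{definition}

We use two families of operators on $(\R^d)^{\ot3}$. For orthogonal tensors of rank $r$, let
\[
\cK_r=\big\{\,r\,\pE[(x\ot y\ot z)(x\ot y\ot z)^\top]\ :\ r\,\pE[yy^\top]\preceq I,\ \ r\,\pE[zz^\top]\preceq I\,\big\},
\]
where $\pE$ ranges over degree-six pseudoexpectations for $\|x\|^2=\|y\|^2=\|z\|^2=1$. For tensors of multilinear rank $(r_1,r_2,r_3)$, let
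\[
\cK_{r_1,r_2,r_3}=\big\{\,\pE[P_1\ot P_2\ot P_3]\,\big\}.
\]
Here the $P_a$ are symmetric $d\times d$ matrices of indeterminates, and the equations are $P_a^2=P_a$ and $\tr P_a=r_a$.

Both sets are compact and convex, and have semidefinite descriptions of polynomial size. Their elements satisfy $0\preceq M\preceq I$, and each tensor $T$ of the corresponding type is fixed by some projection in the set (Lemma~\ref{lem:valid}). For either set $\cK$ and such a $T$, define
\[
h(W)=\max_{M\in\cK}\ip{W,MW},\qquad
\cB_T(W)=h(T+W)-\|T\|^2-2\ip{T,W}.
\]
Thus $\cB_T$ is the Bregman divergence of $h$ at $T$. The properties just listed imply that
\begin{equation}\label{eq:breg}
\cB_T\text{ is convex},\qquad 0\le\cB_T(W)\le\|W\|^2 .
\end{equation}

\subsection{Tangent spaces and local exactness}

We show that in the upper bound of \eqref{eq:breg}, $W$ can be replaced by its tangent part, provided that $W$ has a spectral certificate. For tensors $U,V$, let $\Phi(U,V)=\sum_iU_i\ot V_i\in\R^{d^2\times d^2}$. For all $d\times d$ matrices $F,F'$,
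\begin{equation}\label{eq:phi}
\ip{U,(I\ot F\ot F')V}=\operatorname{vec}(F)^\top\,\Phi(U,V)\operatorname{vec}(F').
\end{equation}

\begin{definition}
A tensor $W$ is \emph{$(\alpha,\beta)$-certified} if
\[
\Phi(W,W)=A+\sum_{j,k}\beta_{jk}\,(e_je_k^\top)\ot(e_je_k^\top)
\quad\text{with}\quad\|A\|_\op\le\alpha,\quad0\le\beta_{jk}\le\beta .
\]
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:localinformal}]\label{thm:orth}
Let $T$ be orthogonal of rank $r$, let $\cK=\cK_r$, and let $\theta>0$. There is a projection $\Pi$ of rank at most $3rd$, depending only on $T$, such that every $(\alpha,\beta)$-certified $W$ with $\alpha+\beta\le\theta/1152$ satisfies
\begin{equation}\label{eq:local}
\cB_T(W/7)\le\|\Pi W\|^2+\theta\,s_\theta(T).
\end{equation}
\end{theorem}

For a general tensor $T$, let $Q_a$ be the projection onto the column space of $T_{(a)}$. Obtain $\Gamma_a$ from $(T_{(a)}T_{(a)}^\top)^{1/2}$ by replacing each nonzero eigenvalue $\sigma$ with $\max\{\sigma,\sqrt\theta\}$. Put $\overline T=(I\ot\Gamma_2^+\ot\Gamma_3^+)T$, where $^+$ denotes the pseudoinverse. Since $\|\Gamma_a^+T_{(a)}\|_\op\le1$ and $\|\Gamma_a^+\|_\op\le\theta^{-1/2}$,
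\begin{equation}\label{eq:Tbar}
\|\overline T_{(2)}\|_\op,\ \|\overline T_{(3)}\|_\op\le\theta^{-1/2}.
\end{equation}
This normalization keeps the condition number of $T$ out of our bounds.

\begin{theorem}\label{thm:tucker}
Let $T$ have multilinear rank $(r_1,r_2,r_3)$, let $r=\max_ar_a$, let $\cK=\cK_{r_1,r_2,r_3}$, and let $\theta>0$. There is a projection $\Pi$ of rank at most $r_1r_2r_3+3rd$, depending only on $T$, such that \eqref{eq:local} holds whenever the following conditions hold for each cyclic relabeling of the modes:
\begin{enumerate}
\item[(i)] $W$ is $(\alpha,\beta)$-certified with $\alpha+r\beta\le\theta/2$;
\item[(ii)] $\|W_{(1)}(Q_2\ot Q_3)\|_\op^2\le\theta$;
\item[(iii)] $\|\Phi(\overline T,W)\|_\op\le1/4$.
\end{enumerate}
\end{theorem}

Both proofs rest on the same accounting. The relaxation has a budget of dimensions in each mode, and $T$ uses all of it. To capture noise normal to the model, the relaxation must take a fraction of a dimension away from $T$. It gains at most $\theta$ per dimension by doing so, and it loses at least $\theta$ unless that direction of $T$ is weak. Appendix~\ref{app:local} carries this out in degree six.

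\section{Agnostic tensor completion}\label{sec:main}

\subsection{The estimator}

Let $m=\lfloor n/2\rfloor$, and let $\widehat\Theta=\frac{d^3}{m}\sum_{t\le m}Y_tX_t$, an unbiased estimate of $\Theta$. For a relaxation $\cK$, regard tensors as vectors and define
\[
\Omega(S)=\inf\Big\{v:\begin{pmatrix}M&S\\S^\top&v\end{pmatrix}\succeq0\text{ for some }M\in\cK\Big\}.
\]
The \emph{fit} for $\cK$ is the solution of the semidefinite program
\begin{equation}\label{eq:fit}
\widehat S=\operatorname*{arg\,min}_S\ \tfrac12\|S\|^2+\tfrac12\Omega(S)-2\ip{\widehat\Theta,S}.
\end{equation}
Equivalently, $\widehat S$ minimizes $\|S-\widehat\Theta\|^2$ plus the penalty $\frac12(\Omega(S)-\|S\|^2)$, which is zero on the model.

We compute the fits for all $\cK_r$ and $\cK_{r_1,r_2,r_3}$ with ranks in $\{1,\dots,d\}$, clip their entries to $[-R,R]$, and add the zero tensor to the list. The output $\widehat T$ is the progressive mixture of these candidates on the remaining $n-m$ examples (Lemma~\ref{lem:agg}). The only input besides the sample is $R$. The output need not have low rank.

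\subsection{Oracle inequalities}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There are absolute constants $C_0\ge24$ and $C_1$ such that the following hold for every distribution with $X$ uniform and $|Y|\le R$. In each part, $s=s_\theta(T)$ with $\theta=R^2d^3\tau/n$.
\begin{enumerate}
\item[(a)] Let $\tau=C_0d^{3/2}\log d$. For every orthogonal $T$ of rank $r\ge1$,
\[
\E L(\widehat T)\le L(T)+\frac{R^2}{n}\big(C_1rd+s\tau\big).
\]
\item[(b)] For every $T\ne0$ of multilinear rank $(r_1,r_2,r_3)$, with $r=\max_ar_a$ and $\tau=C_0(d^{3/2}+rd)\log d$,
\[
\E L(\widehat T)\le L(T)+\frac{R^2}{n}\big(C_1(rd+r_1r_2r_3)+s\tau\big).
\]
\end{enumerate}
\end{theorem}

For example, suppose an orthogonal benchmark has mean squared entry of order $R^2$, split about evenly among its components. Then $s=0$ once $n\gtrsim rd^{3/2}\log d$, and the excess risk is $O(R^2rd/n)$. This improves on the bound of \citet{FR} by a factor of $r\sqrt d$, apart from logarithms. Even when every component is weak, part (a) is linear in $r$ rather than quadratic. Part (b) covers every tensor of rank $r$, and its rate after the burn-in is $O(R^2rd/n)$ for $r\le\sqrt d$.

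The benchmarks used in the known hardness result are a special case.

\begin{corollary}\label{cor:sign}
If $R=1$ and $n\ge C_0d^{3/2}\log d$, then
\[
\E L(\widehat T)\le\min_{a,b,c\in\{\pm1\}^d}L(a\ot b\ot c)+C_1d/n .
\]
\end{corollary}

Our bounds are in expectation. A standard repetition gives probability $1-\delta$, with $n$ replaced by $n/\log(2/\delta)$ and larger constants. One computes the fits on $\lceil\log(2/\delta)\rceil$ disjoint batches, applies Markov's inequality to the nonnegative bound in Lemma~\ref{lem:reduce} below, and aggregates with the star rule of \citet{Aud}.

\textbf{Overview of analysis.}
The following deterministic inequality removes the misspecification.

\begin{lemma}\label{lem:reduce}
Let $Z=\widehat\Theta-\Theta$. If $T$ is fixed by a projection in $\cK$, then the fit \eqref{eq:fit} satisfies
\[
\|\widehat S-\Theta\|^2-\|T-\Theta\|^2\le\tfrac12\,\cB_T(2Z).
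\]
\end{lemma}

The right side evaluates the relaxation at $T+2Z$, a low-rank tensor plus centered noise. The algorithm never sees this tensor, and $\Theta$ may be far from $T$. Because $\cB_T$ is convex, we can replace $Z$ by a randomly signed sum of the $X_t$. Matrix Bernstein shows that this sum meets the hypotheses of Theorems~\ref{thm:orth} and~\ref{thm:tucker}. The expectation of $\|\Pi W\|^2$ then counts the dimension of the tangent space.

\section{Statistical and computational lower bounds}\label{sec:lower}

The first term of Theorem~\ref{thm:main}(a) cannot be improved by any estimator.

\begin{theorem}\label{thm:stat}
Let $\tau$ and $\theta$ be as in Theorem~\ref{thm:main}(a), let $1\le r\le d/16$, and let $n\ge64r\tau$. For every estimator $\widetilde T$ there are a distribution with $X$ uniform and $|Y|\le R$, and an orthogonal $T$ of rank $r$ with $s_\theta(T)=0$, such that
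\[
\E L(\widetilde T)-L(T)\ge\frac{R^2rd}{30\,n}.
\]
\end{theorem}

For the burn-in we use the conjecture of \citet{FR}. A \emph{random} instance is a tensor of independent uniform signs. A \emph{planted} instance is $a^{\ot3}$, for some $a\in\{\pm1\}^d$, with each sign flipped independently with probability $\eta$.

\begin{conjecture}\label{conj}
For some constant $\eta<1/4$, no polynomial time algorithm distinguishes the two cases with probability $1-o(1)$ from $o(d^{3/2})$ entries sampled uniformly with replacement.
\end{conjecture}

Their reduction, adapted to guarantees in expectation, gives the following.

\begin{theorem}\label{thm:comp}
Assume Conjecture~\ref{conj}. Let $c=(1-4\eta)/2$, let $0<\varepsilon<1/2$, and let $n=\lfloor d^{3/2-\varepsilon}\rfloor$. No polynomial time estimator satisfies $\E L(\widetilde T)\le\min_{a\in\{\pm1\}^d}L(a^{\ot3})+c$ for all large $d$ and all distributions with $X$ uniform and $|Y|\le1$.
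\end{theorem}

So the sample size in Corollary~\ref{cor:sign} has the optimal exponent. Likewise, replacing $\tau$ by $d^{3/2-2\varepsilon}$ in Theorem~\ref{thm:main}(a), either in the threshold $\theta$ or in the term $s\tau$, would contradict Theorem~\ref{thm:comp}.

\section{Conclusion}

Efficient agnostic tensor completion has the same two phases as the well-specified problem: a burn-in governed by $d^{3/2}$, followed by the statistically optimal rate. Lemma~\ref{lem:reduce} uses nothing about tensors, and applies to any union of subspaces whose projections have a tractable relaxation.

Some questions remain. Theorem~\ref{thm:comp} concerns a single weak component, and we have not shown that the term $s\tau/n$ is necessary for every $s$ and $n$. We also do not know whether the summand $rd$ in the threshold of part (b) is needed when $r\gg\sqrt d$, or whether the rate $rd/n$ is attainable against overcomplete benchmarks.

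\appendix

\section{Preliminaries}

\subsection{Sum-of-squares proofs}

Given a system of equations, write $f\le_kg$ if $g-f$ is a sum of squares plus multiples of the equations, with every term of degree at most $k$. For $k\le6$ this implies $\pE f\le\pE g$. Such inequalities can be added. Multiplying $f\le_4g$ by a sum of squares of linear forms gives an inequality of degree six.

For vectors $f,g$ of polynomials of degree at most $k/2$ and a constant matrix $A$,
\[
2f^\top Ag\le_k\|A\|_\op(\|f\|^2+\|g\|^2),\qquad\|Af\|^2\le_k\|A\|_\op^2\|f\|^2 .
\]
Convexity of $\|\cdot\|^2$ on such vectors also has a degree-$k$ proof. If $\deg f+\deg g\le k/2$, Lagrange's identity gives $\ip{f,g}^2\le_k\|f\|^2\|g\|^2$.

\subsection{Basic technical results}

\begin{lemma}\label{lem:valid}
Every element $M$ of $\cK_r$ or $\cK_{r_1,r_2,r_3}$ satisfies $0\preceq M\preceq I$, and every tensor of the corresponding type is fixed by a projection in the set. In the second relaxation, replacing factors of $P_1\ot P_2\ot P_3$ by $I$, one at a time, can only increase its pseudoexpectation in the semidefinite order.
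\end{lemma}

\begin{proof}
For $M\in\cK_r$, Lagrange's identity gives
\[
0\le\ip{W,MW}=r\,\pE\ip{W,x\ot y\ot z}^2\le r\,\pE\|y^\top W_{(2)}\|^2\le\|W\|^2 .
\]
The uniform distribution on the triples $(u_i,v_i,w_i)$ gives the projection onto the span of the tensors $u_i\ot v_i\ot w_i$.

For the second relaxation, let $F$ be $P_1\ot P_2\ot P_3$ or the increment in one of the replacements. Then $F$ is symmetric, and $F^2=F$ follows from the equations in degree six. Hence $\pE\ip{W,FW}=\pE\|FW\|^2\ge0$. The point mass at $P_a=Q_a$ gives a projection that fixes $T$.
\end{proof}

We use two standard results. The first follows by integrating the tail bound of \citet[Theorem 1.6]{Tropp}. For a random matrix $\xi$, write $[\xi]_p=(\E\|\xi\|_\op^p)^{1/p}$.

\begin{lemma}[Matrix Bernstein]\label{lem:bern}
Let $\xi_t$ be independent centered $d_1\times d_2$ matrices with $\|\xi_t\|_\op\le b$. Suppose that $\sum_t\E\xi_t\xi_t^\top$ and $\sum_t\E\xi_t^\top\xi_t$ have operator norm at most $v$. Then $[\sum_t\xi_t]_p\lesssim\sqrt{pv}+pb$ for $p\ge\max\{1,\log(d_1+d_2)\}$.
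\end{lemma}

\begin{lemma}[\citealp{JRT,Aud}]\label{lem:agg}
Fix predictors $S_1,\dots,S_K$ with entries in $[-R,R]$, and take $n'$ i.i.d.\ examples with $|Y|\le R$. For $t=0,\dots,n'$, form the weighted mean of the $S_j$ with weights proportional to $\exp(-\ell_{j,t}/8R^2)$, where $\ell_{j,t}$ is the total square loss of $S_j$ on the first $t$ examples. The average of these means, called the progressive mixture, has expected risk at most $\min_jL(S_j)+8R^2\log K/(n'+1)$.
\end{lemma}

\section{Proofs from Section~\ref{sec:local}}\label{app:local}

Throughout, $s=s_\theta(T)$.

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
\emph{Flat tensors.}
Call $U$ \emph{$\rho$-flat} if $\frac\rho2(\|y\|^4+\|z\|^4)-\|U(\cdot,y,z)\|^2$ is a sum of squares, with no equations assumed. By \eqref{eq:phi},
\[
\|W(\cdot,y,z)\|^2=(y\ot y)^\top A(z\ot z)+\sum_{j,k}\beta_{jk}y_j^2z_k^2
\le_4\frac{\alpha+\beta}{2}(\|y\|^4+\|z\|^4),
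\]
so $W$ is $(\theta/1152)$-flat.

The $\rho$-flat tensors form a convex set that is closed under negation. This set is preserved by $F_1\ot F_2\ot F_3$ whenever all $\|F_a\|_\op\le1$. Indeed, the new tensor maps $(y,z)$ to $F_1U(\cdot,F_2^\top y,F_3^\top z)$, and $\|y\|^4-\|F_2^\top y\|^4$ is a product of two positive semidefinite quadratic forms. Evaluating at unit vectors shows that every slice of a $\rho$-flat tensor, in any mode, has operator norm at most $\sqrt\rho$.

\emph{Removing the tangent part.}
Both flatness and $h$ are invariant under an orthogonal change of basis in each mode, so we may assume $u_i=v_i=w_i=e_i$. Let $\Pi_{ab}$ keep the entries whose $a$th and $b$th indices are equal and at most $r$. Define $\Pi$ by
\[
I-\Pi=(I-\Pi_{12})(I-\Pi_{13})(I-\Pi_{23}).
\]
This is a coordinate projection of rank at most $3rd$.

If $F$ is diagonal with $r$ independent random signs followed by zeros, then $\Pi_{12}=\E[F\ot F\ot I]$, and similarly for the other pairs. Hence each $\Pi_{ab}$ preserves flatness. The tensor $N=(I-\Pi)W$ is therefore a sum of eight $(\theta/1152)$-flat tensors, and so it is $\rho$-flat with $\rho=64\theta/1152=\theta/18$. Moreover,
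\begin{equation}\label{eq:zeros}
N_{iik}=N_{iki}=N_{kii}=0\qquad\text{for all }i\le r\text{ and all }k .
\end{equation}

\emph{A degree-six inequality.}
Let $\gamma_i=\max\{\lambda_i^2,\theta\}$ for $i\le r$, and let $\gamma_i=\theta$ for $i>r$. We claim that under the equations $\|y\|^2=\|z\|^2=1$,
\begin{equation}\label{eq:key}
\|(T+N)(\cdot,y,z)\|^2\le_6\frac12\sum_{i=1}^d\gamma_i(y_i^2+z_i^2).
\end{equation}
The left side equals
\begin{equation}\label{eq:three}
\sum_{i\le r}\lambda_i^2y_i^2z_i^2+2\sum_{i\le r}\lambda_iy_iz_i\,y^\top N_iz+\|N(\cdot,y,z)\|^2 .
\end{equation}
Put $y^{(i)}=y-y_ie_i$, $z^{(i)}=z-z_ie_i$ and $g_i=z_i^2\|y^{(i)}\|^2+y_i^2\|z^{(i)}\|^2$. The polynomial $g_i$ is a sum of squares, and it equals $y_i^2+z_i^2-2y_i^2z_i^2$ modulo the equations.

Consider the middle term of \eqref{eq:three}. For $i\le r$, the $i$th row and column of $N_i$ vanish by \eqref{eq:zeros}. Since $|\lambda_i|\sqrt\rho\le\gamma_i/4$,
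\begin{equation}\label{eq:cross}
2\lambda_iy_iz_i\,y^\top N_iz=2\lambda_i\,(z_iy^{(i)})^\top N_i\,(y_iz^{(i)})\le_4\frac{\gamma_i}{4}\,g_i .
\end{equation}

For the last term, \eqref{eq:zeros} gives, for each $i\le r$,
\[
N(\cdot,y,z)=z_iN(\cdot,y^{(i)},e_i)+y_iN(\cdot,e_i,z^{(i)})+N(\cdot,y^{(i)},z^{(i)}).
\]
Apply the bound on slices to the first two summands and flatness to the third:
\[
\|N(\cdot,y,z)\|^2\le_43\rho\,g_i+\frac{3\rho}2\big(\|y^{(i)}\|^4+\|z^{(i)}\|^4\big)
\le_4\frac{9\rho}2\,(2-y_i^2-z_i^2).
\]
The second step uses $z_i^2\|y^{(i)}\|^2\le_41-y_i^2$ and $\|y^{(i)}\|^4\le_41-y_i^2$, and the same with $y$ and $z$ exchanged. For $i>r$ we use instead $\|N(\cdot,y,z)\|^2\le_4\rho\le\theta$.

Multiply the $i$th of these $d$ inequalities by $(y_i^2+z_i^2)/2$ and add them. The weights sum to one, and
\[
\tfrac12(y_i^2+z_i^2)(2-y_i^2-z_i^2)=y_i^2+z_i^2-2y_i^2z_i^2-\tfrac12(y_i^2-z_i^2)^2\le_4g_i .
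\]
As $9\rho/2=\theta/4$, we obtain
\begin{equation}\label{eq:quad}
\|N(\cdot,y,z)\|^2\le_6\frac\theta4\sum_{i\le r}g_i+\frac\theta2\sum_{i>r}(y_i^2+z_i^2).
\end{equation}
Insert \eqref{eq:cross} and \eqref{eq:quad} into \eqref{eq:three}. Each index $i\le r$ contributes at most $\gamma_i(y_i^2z_i^2+g_i/2)=\gamma_i(y_i^2+z_i^2)/2$. This proves \eqref{eq:key}.

\emph{Using the spectral constraints.}
Let $M\in\cK_r$ come from $\pE$. Since $\sum_iy_i^2=1$ and $r\,\pE y_i^2\le1$,
\[
r\,\pE\sum_{i=1}^d\gamma_iy_i^2=r\theta+\sum_{i\le r}(\gamma_i-\theta)\,r\,\pE y_i^2\le\sum_{i\le r}\gamma_i\le\|T\|^2+s\theta,
\]
and the same holds for $z$. By Lagrange's identity and \eqref{eq:key},
\[
\ip{T+N,M(T+N)}\le r\,\pE\|(T+N)(\cdot,y,z)\|^2\le\|T\|^2+s\theta .
\]
Since $\ip{T,N}=0$, this says that $\cB_T(N)\le s\theta$. Finally, \eqref{eq:breg} gives $\cB_T(0)=0$ and
\[
\cB_T(W/7)\le\tfrac17\cB_T(\Pi W)+\tfrac17\cB_T(N)\le\|\Pi W\|^2+s\theta .\qedhere
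\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tucker}]
\emph{Decomposition.}
Let $V_1$ be the projection onto the row space of $T_{(1)}$. It has rank $r_1$, and $V_1\preceq Q_2\ot Q_3$. Split $(Q_1^\perp\ot Q_2\ot Q_3)W$ into the two tensors whose first flattenings are
\[
Q_1^\perp W_{(1)}V_1\qquad\text{and}\qquad Q_1^\perp W_{(1)}(Q_2\ot Q_3-V_1).
\]
Call the first \emph{tangent} and the second a piece of \emph{type I}. Do the same in the other two modes.

Let $\Pi W$ be the sum of $(Q_1\ot Q_2\ot Q_3)W$ and the three tangent pieces. Then $\Pi$ is a projection of rank $r_1r_2r_3+\sum_ar_a(d-r_a)$. The remainder $W-\Pi W$ is the sum of the three pieces of type I and three pieces of \emph{type II},
\[
(I\ot Q_2^\perp\ot Q_3^\perp)W,\qquad(Q_1^\perp\ot Q_2\ot Q_3^\perp)W,\qquad(Q_1^\perp\ot Q_2^\perp\ot Q_3)W .
\]
All six are orthogonal to $T$, and $W/7$ is the average of them and $\Pi W$. By \eqref{eq:breg}, it suffices to show that each such piece $N$ and each $M=\pE[P_1\ot P_2\ot P_3]$ satisfy
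\begin{equation}\label{eq:goal}
\ip{T+N,M(T+N)}\le\|T\|^2+s\theta .
\end{equation}

\emph{The cost of leaving the subspaces of $T$.}
Define
\[
D_a=\pE\ip{T_{(a)}T_{(a)}^\top,\,I-P_a},\qquad F_a=\Gamma_aP_aQ_a^\perp,\qquad H_a=Q_a^\perp P_aQ_a^\perp .
\]
The matrix $\Gamma_a^2-T_{(a)}T_{(a)}^\top$ is positive semidefinite with trace at most $s\theta$, and $0\preceq\pE P_a\preceq I$. Hence
\[
\pE\|\Gamma_a(I-P_a)\|^2=\pE\ip{\Gamma_a^2,I-P_a}\le D_a+s\theta .
\]
Since $\Gamma_aQ_a^\perp=0$, we have $F_a=-\Gamma_a(I-P_a)Q_a^\perp$. Since $\tr P_a=\tr Q_a$, we have $\tr H_a=\ip{Q_a,I-P_a}$. Together with $\theta Q_a\preceq\Gamma_a^2$, these give
\begin{equation}\label{eq:cost}
\pE\|F_a\|^2\le D_a+s\theta,\qquad\theta\,\pE\tr H_a\le D_a+s\theta .
\end{equation}

\emph{Type I.}
By symmetry, take the piece for mode one. We have $T_{(1)}N_{(1)}^\top=0$, and (ii) gives $N_{(1)}N_{(1)}^\top\preceq\theta Q_1^\perp$. By Lemma~\ref{lem:valid}, the left side of \eqref{eq:goal} is at most
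\[
\pE\ip{P_1,\,T_{(1)}T_{(1)}^\top+N_{(1)}N_{(1)}^\top}\le\|T\|^2-D_1+\theta\,\pE\tr H_1 .
\]
Now apply \eqref{eq:cost}.

\emph{Type II.}
After a cyclic relabeling, $N=(J\ot Q_2^\perp\ot Q_3^\perp)W$ with $J\in\{I,Q_1\}$. By Lemma~\ref{lem:valid} we may replace $M$ by $M'=\pE[I\ot P_2\ot P_3]$. With $D=\max\{D_2,D_3\}$, the same lemma gives
\begin{equation}\label{eq:t1}
\ip{T,M'T}\le\|T\|^2-D .
\end{equation}
For the cross term, use $(J\ot I\ot I)T=T=(I\ot\Gamma_2\ot\Gamma_3)\overline T$. By \eqref{eq:phi}, (iii) and \eqref{eq:cost},
\begin{equation}\label{eq:t2}
2\ip{T,M'N}=2\,\pE\ip{\overline T,(I\ot F_2\ot F_3)W}\le\tfrac14\,\pE\big(\|F_2\|^2+\|F_3\|^2\big)\le\tfrac12(D+s\theta).
\end{equation}
The last term is $\ip{N,M'N}=\pE\ip{W,(J\ot H_2\ot H_3)W}$. Replacing $J$ by $I$ adds $\pE\|(J^\perp\ot P_2Q_2^\perp\ot P_3Q_3^\perp)W\|^2\ge0$. So \eqref{eq:phi} and (i) give
\[
\ip{N,M'N}\le\frac\alpha2\,\pE\big(\|H_2\|^2+\|H_3\|^2\big)+\sum_{j,k}\beta_{jk}\,\pE\big[(H_2)_{jj}(H_3)_{kk}\big].
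\]
Modulo the equations, we have $(H_a)_{jj}=\|P_aQ_a^\perp e_j\|^2$ and $r_3-\tr H_3=\|P_3Q_3\|^2$. The sum over $j,k$ is therefore at most $\beta\,\pE[\tr H_2\tr H_3]\le r\beta\,\pE\tr H_2$. Also $\|H_a\|^2\le_2\|P_aQ_a^\perp\|^2=\tr H_a$. By \eqref{eq:cost},
\begin{equation}\label{eq:t3}
\ip{N,M'N}\le\frac{\alpha+r\beta}{\theta}\,(D+s\theta)\le\tfrac12(D+s\theta).
\end{equation}
Adding \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} proves \eqref{eq:goal}.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}

We first prove the reduction, then the bounds on the noise, and then combine them.

\subsection{Reduction to a well-specified instance}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $P\in\cK$ be a projection with $PT=T$. The block matrix in the definition of $\Omega$, with $(M,S,v)=(P,T,\|T\|^2)$, has quadratic form $(U,c)\mapsto\|PU+cT\|^2$. Thus $\Omega(T)\le\|T\|^2$. Testing any feasible block matrix against $(U,-1)$ shows that
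\begin{equation}\label{eq:fenchel}
2\ip{U,S}-\Omega(S)\le h(U)\qquad\text{for all }U,S .
\end{equation}
Since $\Omega$ is convex, the objective in \eqref{eq:fit} is $1$-strongly convex. Comparing its minimizer with $T$ gives
\[
\tfrac12\|\widehat S\|^2+\tfrac12\Omega(\widehat S)-2\ip{\widehat\Theta,\widehat S}+\tfrac12\|\widehat S-T\|^2\le\|T\|^2-2\ip{\widehat\Theta,T}.
\]
Substitute $\widehat\Theta=\Theta+Z$ and rearrange:
\[
\|\widehat S-\Theta\|^2-\|T-\Theta\|^2\le\tfrac12\Big(2\ip{T+2Z,\widehat S}-\Omega(\widehat S)-\|T\|^2-2\ip{T,2Z}\Big).
\]
Now apply \eqref{eq:fenchel} with $U=T+2Z$.
\end{proof}

\subsection{Spectral bounds for the sampling noise}

Let $G=\sum_{t\le m}\epsilon_tX_t$, where the $\epsilon_t$ are independent uniform signs and $X_t=e_{i_t}\ot e_{j_t}\ot e_{k_t}$. The entries of $G$ are uncorrelated, with variance $\omega=m/d^3$.

\begin{lemma}\label{lem:noise}
Suppose $r\ge1$ and $m\ge rd^{3/2}\log d$. Fix a tensor $U$ and projections $Q_2,Q_3$ of rank at most $r$. With probability at least $1-4d^{-6}$:
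\begin{enumerate}
\item[(a)] $G$ is $(\alpha,\beta)$-certified with $\alpha\lesssim\omega d^{3/2}\log d$ and $\beta\lesssim\omega(d+d^{3/2}/r)$;
\item[(b)] $\|G_{(1)}(Q_2\ot Q_3)\|_\op^2\lesssim\omega(d^{3/2}+r^2)\log d$;
\item[(c)] $\|\Phi(U,G)\|_\op^2\lesssim\omega d^{3/2}\log d\cdot\max_{a=2,3}\|U_{(a)}\|_\op^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=6\log d$. By Markov's inequality, a variable exceeds $e$ times its $L^p$ norm with probability at most $d^{-6}$. It therefore suffices to bound the $L^p$ norms of the four quantities. Taking a maximum over at most $d^2$ variables costs a factor $d^{2/p}\le2$. The hypothesis gives $p\le6\omega d^{3/2}/r$.

For (b), the summands have norm at most one, and the two variances in Lemma~\ref{lem:bern} are at most $\omega r^2$ and $\omega d$. The squared $L^p$ norm is thus $O(p\omega(r^2+d)+p^2)$, which suffices.

For (c), we have $\Phi(U,G)=\sum_t\epsilon_t\,U_{i_t}\ot e_{j_t}e_{k_t}^\top$. Its two variance matrices are $\frac m{d^2}U_{(a)}U_{(a)}^\top\ot I$ for $a=2,3$. Hence
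\begin{equation}\label{eq:lin}
[\Phi(U,G)]_p\lesssim\frac{\sqrt{pm}}d\max_{a=2,3}\|U_{(a)}\|_\op+p\max_i\|U_i\|_\op .
\end{equation}
Since $\|U_i\|_\op\le\|U_{(2)}\|_\op$, this proves (c).

For (a), separate the diagonal terms of $\Phi(G,G)$:
\[
A=\sum_{t\ne t'}\epsilon_t\epsilon_{t'}\Phi(X_t,X_{t'}),\qquad\beta_{jk}=\#\{t:j_t=j,\ k_t=k\}.
\]
Each $\beta_{jk}$ is binomial with mean $\omega d$, so their maximum has $L^p$ norm $O(\omega d+p)$.

For $\mathcal I\subseteq\{1,\dots,m\}$, let $G^{\mathcal I}=\sum_{t\in\mathcal I}\epsilon_tX_t$. Then $A$ is four times the average of $\Phi(G^{\mathcal I},G^{\mathcal I^c})$ over all $\mathcal I$. By the triangle inequality it is enough to treat a fixed $\mathcal I$. Lemma~\ref{lem:bern} gives
\[
[G^{\mathcal I}_{(a)}]_p\lesssim\sqrt{pm/d}+p\lesssim\sqrt{pm/d},\qquad[G^{\mathcal I}_i]_p\lesssim\sqrt{pm}/d+p .
\]
Condition on $G^{\mathcal I}$ and apply \eqref{eq:lin} to the independent sum $G^{\mathcal I^c}$, which has at most $m$ terms. Taking the $L^p$ norm over $G^{\mathcal I}$ then gives
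\[
[A]_p\lesssim\frac{pm}{d^{3/2}}+\frac{p^{3/2}\sqrt m}{d}+p^2\lesssim\frac{pm}{d^{3/2}}=p\,\omega d^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T$, and take the relaxation $\cK$ and the projection $\Pi$ from Theorem~\ref{thm:orth} in part (a), or from Theorem~\ref{thm:tucker} in part (b). There are $d^3+d+1$ candidates. By Lemma~\ref{lem:agg}, applied conditionally on the first $m$ examples, aggregation costs $O(R^2\log d/n)$. By \eqref{eq:risk}, clipping cannot increase the risk. So it suffices to prove the bound either for the zero tensor or for the fit $\widehat S$ associated with $\cK$.

\emph{Small samples.}
Suppose $n\le r\tau/8$. Let $t=\|T\|/d^{3/2}$. By \eqref{eq:risk}, $L(0)-L(T)\le2Rt-t^2\le R^2$. If $s\ge r/2$, then $R^2\le R^2s\tau/n$, as required. Otherwise some flattening of $T$ has at least $r/2$ squared singular values that are at least $\theta$. Then $t^2\ge rR^2\tau/(2n)\ge4R^2$, and $L(0)\le L(T)$.

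From now on $n>r\tau/8$. Since $m\ge n/3$ and $C_0\ge24$, Lemma~\ref{lem:noise} applies.

\emph{Symmetrization.}
We have $Z=\sum_{t\le m}(\xi_t-\E\xi_t)$ with $\xi_t=\frac{d^3}mY_tX_t$. Let $\xi_t'$ be independent copies, and let $\kappa=Rd^3/m$. Convexity of $\cB_T$ gives
\[
\E\cB_T(2Z)\le\E\cB_T\Big(2\sum_t\epsilon_t(\xi_t-\xi'_t)\Big)\le\E\cB_T\Big(4\sum_t\epsilon_t\xi_t\Big)\le\E\cB_T(4\kappa G).
\]
For the last step, fix the $X_t$. The expectation over the signs is a convex function of $(Y_t)\in[-R,R]^m$, and it takes the same value at every vertex of this cube.

\emph{Applying local exactness.}
Let $W=28\kappa G$ and $\nu=\kappa^2\omega=R^2d^3/m$, so that $\theta\ge\nu\tau/3$. Use Lemma~\ref{lem:noise} for each cyclic labeling of the modes, with $U=\overline T$, and recall \eqref{eq:Tbar}. Outside an event of probability at most $12d^{-6}$, the tensor $W$ is $(\alpha,\beta)$-certified in each labeling, and
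\begin{gather*}
\alpha+\beta\lesssim\nu d^{3/2}\log d,\qquad\|\Phi(\overline T,W)\|_\op^2\lesssim\nu d^{3/2}\log d/\theta,\\
\alpha+r\beta+\|W_{(1)}(Q_2\ot Q_3)\|_\op^2\lesssim\nu(d^{3/2}+rd)\log d .
\end{gather*}
If $C_0$ is large enough, the hypothesis of Theorem~\ref{thm:orth} holds in part (a), and those of Theorem~\ref{thm:tucker} hold in part (b). So $\cB_T(4\kappa G)\le\|\Pi W\|^2+s\theta$ outside this event. Also $\E\|\Pi W\|^2=28^2\nu\operatorname{rank}\Pi$.

On the exceptional event we use $\cB_T(4\kappa G)\le16\kappa^2\|G\|^2$. We have $\E\|G\|^4=m^2+2m(m-1)/d^3\le3m^2$. By Cauchy--Schwarz, this event contributes $O(\kappa^2md^{-3})=O(\nu)$.

Combining these bounds with Lemma~\ref{lem:reduce} and \eqref{eq:risk} gives
\[
\E L(\widehat S)-L(T)\le\frac{O(\nu\operatorname{rank}\Pi)+s\theta}{2d^3}\le\frac{R^2}n\big(O(\operatorname{rank}\Pi)+s\tau\big).\qedhere
\]
\end{proof}

Corollary~\ref{cor:sign} is the case $r=1$ and $\lambda_1^2=d^3\ge\theta$.

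\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $H\in\R^{d\times r}$ have orthonormal columns and $\|H\|_\infty\le\sqrt{2/d}$, for example $r$ columns of the discrete cosine basis. Let $v_1,\dots,v_r$ be the normalized indicators of disjoint sets of size $\lfloor d/r\rfloor$. For $A\in\R^{d\times r}$, put $\Theta_A=\sum_iAe_i\ot v_i\ot He_i$. This map is a linear isometry, and $\|\Theta_A\|_\infty\le2\sqrt r\,\|A\|_\infty/d$.

Let $\lambda=\sqrt\theta$ and $\zeta^2=R^2d^3/(8n)=\lambda^2/(8\tau)$. Draw $B$ uniformly from $\{\pm1\}^{d\times r}$, and set $A=\lambda H+\zeta B$. Then $\|A\|_\infty\le2\lambda/\sqrt d$, so $\|\Theta_A\|_\infty\le4R\sqrt{r\tau/n}\le R/2$. The same holds if an entry of $B$ is set to zero. Let the labels take the values $\pm R$, with conditional means $\Theta_A$.

\emph{The benchmark.}
Let $U$ be a polar factor of $A$ with orthonormal columns, and let $T=\Theta_{\lambda U}$. This tensor is orthogonal with all weights equal to $\lambda$, so $s_\theta(T)=0$. We have
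\[
\|T-\Theta_A\|^2=\sum_i(\sigma_i(A)-\lambda)^2\le\lambda^{-2}\|A^\top A-\lambda^2I\|^2
=\Big\|\zeta(H^\top B+B^\top H)+\frac{\zeta^2}\lambda B^\top B\Big\|^2 .
\]
The cross term is odd in $B$. Also $\E\|H^\top B\|^2=r^2$ and $\E\|B^\top B\|^2\le2rd^2$. Hence
\[
\E\|T-\Theta_A\|^2\le\zeta^2rd\Big(\frac{4r}d+\frac d{4\tau}\Big)\le\frac38\,\zeta^2rd .
\]

\emph{The estimator.}
Fix one entry of $B$ and reveal all the others. Let $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ be the laws of the sample when this entry is $1$, $-1$ and $0$. The $\chi^2$ divergence between $\pm R$-valued variables with means $\mu$ and $\mu_0$ is $(\mu-\mu_0)^2/(R^2-\mu_0^2)$. Thus
\[
\mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb P_0)\le\frac{4n\zeta^2}{3R^2d^3}=\frac16 .
\]
The mutual information between the entry and the sample is therefore at most $1/6$. By Pinsker's inequality, the posterior mean of the entry has second moment at most $1/3$. So every estimate of the entry has mean squared error at least $2/3$.

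Summing over the entries and using the isometry gives $\E\|\widetilde T-\Theta_A\|^2\ge\frac23\zeta^2rd$. By \eqref{eq:risk}, the excess risk averaged over $B$ is at least $\frac7{24}\zeta^2rd/d^3\ge R^2rd/(30n)$. Some $B$ attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose such an estimator exists. Run it on $\lceil\log d\rceil$ disjoint batches of $n$ sampled entries, clip the outputs to $[-1,1]$, and evaluate them on one further batch. Answer ``planted'' if some output has empirical loss at most $1-c/4$. This uses $o(d^{3/2})$ entries.

\emph{Random case.}
With probability $1-o(1)$, no entry is sampled twice. The labels in the last batch are then uniform signs, independent of each other and of the outputs. Each term of each empirical loss has conditional mean at least $1$. By Hoeffding's inequality, all the empirical losses are at least $1-o(1)$ with probability $1-o(1)$.

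\emph{Planted case.}
With probability $1-o(1)$ over the flips, $L(a^{\ot3})=4\eta+o(1)=1-2c+o(1)$. Given the flips, the runs are independent, and each has expected risk at most $1-c+o(1)$. By Markov's inequality, each has risk at most $1-c/2$ with probability at least $c/2-o(1)$. So some run does with probability $1-o(1)$, and Hoeffding's inequality shows that the test answers ``planted'' with probability $1-o(1)$. This contradicts Conjecture~\ref{conj}.
\end{proof}

\end{document}
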